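\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{reparameterization}{Reparameterization}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Cox's Invertibility Conditions for a Factor Model with Two Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Proposition 1 in \cite{Cox}, which says when the covariances in a two-factor model can be inverted for the variance of the second factor. The assumptions are those of the original: the errors are uncorrelated, the factors have a positive definite covariance matrix, the first two variables normalize the factors, and the next two have nonzero loadings on the first factor. The proof writes the covariances as values of one bilinear form on the plane. It then needs only Cramer's rule for two equations and the fact that a nonzero bilinear form cannot vanish on a pair of bases.
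\end{abstract}

\section{Introduction}

Factor models with a few observed variables are a standard way to measure latent quantities, such as the skills of children in \cite{CHS}. Their parameters are not identified everywhere, and conventional tests are unreliable near the points where identification fails. The robust tests of \cite{SW} and \cite{K} are designed for this situation, but their plug-in versions need the nuisance parameters to be strongly identified. \cite{Cox} reparameterizes models with one or two factors so that only one scalar, $\beta$, can be weakly identified. The main theorem of that paper, its Proposition 1, treats two factors when the third and fourth variables load on the first factor. It gives necessary and sufficient conditions for inverting the covariances for $\beta$. This paper proves all three parts of that proposition by linear algebra in the plane.

\cite{Cox} presents the covariances as explicit rational functions. The hardest one is a ratio of two quadratics in $\beta$ whose coefficients involve ten other parameters. The proof here does not use these expressions. Each covariance is a value of the bilinear form given by the inverse covariance matrix of the factors, so a change in $\beta$ acts on all of them through a single nonzero $2\times2$ matrix. In the hardest case, either a collinearity settles the question at once, or three entries of this matrix vanish in suitable bases and the fourth is the change in the covariance of interest. No rational function is differentiated or factored, and no earlier result on factor models is invoked.\footnote{The comparison is with the formulas in the main text of \cite{Cox}. I have not seen the Supplemental Materials of that paper, and I know of no proof of the proposition elsewhere.}

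\cite{AR} give the classical identification conditions, stated in terms of the loadings. They recover unknown variances from blocks of a low-rank matrix, a device that also appears in \cite{Albert} and \cite{IK}. Equation (\ref{block}), below, is a version of that device in which the blocks overlap.

\cite{Madansky} obtains loadings from linear instrumental-variables equations. The two equations used in the first part of the proof are of this type.

\cite{CoxBounds} applies the proposition with five observed variables in order to combine weak identification with bounds. The reparameterizations and the invertibility conditions below are due to \cite{Cox}, who also compares two values of $\beta$ when inverting a loading. The contribution here is the argument.

Section 2 sets up the model. Section 3 illustrates the idea with one factor. Section 4 states the result for two factors, and Section 5 concludes. The proof is in Section A.1. Section A.2 checks that the functions studied here agree with the formulas in \cite{Cox}.

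\section{A Low-Dimensional Factor Model}

Let $W_i=\Lambda f_i+\epsilon_i$ be a vector of $p$ observed variables driven by $m$ factors. The factors have a positive definite covariance matrix $\Sigma$. The errors are uncorrelated with the factors and have covariance matrix $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_p)$. Thus
\begin{equation}
\operatorname{Var}(W_i)=\Lambda\Sigma\Lambda'+\Phi.
\end{equation}
Write $\lambda_j'$ for row $j$ of $\Lambda$, and normalize the top $m\times m$ block of $\Lambda$ to be the identity. Put $\omega_j=\operatorname{Var}(W_{ji})$ for every $j$. For $j>m$, the vector $\rho_j=\Sigma\lambda_j$ lists the covariances of $W_{ji}$ with the first $m$ variables. For distinct $j,k>m$,
\begin{equation}\label{form}
\operatorname{Cov}(W_{ji},W_{ki})=\lambda_j'\Sigma\lambda_k=\rho_j'\Sigma^{-1}\rho_k.
\end{equation}

\section{One Factor}

When $m=1$, \cite{Cox} takes the parameters to be the $\rho_j$, the $\omega_j$, and the scalar $\beta=\Sigma$. Hold the first two groups fixed and replace $\beta$ by another positive value, $\tilde\beta$. The covariance in (\ref{form}) changes by $\rho_jD\rho_k$, where $D=\tilde\beta^{-1}-\beta^{-1}\neq0$. It can therefore be inverted for $\beta$ exactly when $\rho_j\rho_k\neq0$. The argument for two factors has the same shape, with a matrix in place of the scalar $D$.

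\section{Two Factors}

Let $m=2$ and $p\ge5$. As in \cite{Cox}, assume $\lambda_{31}\neq0$ and $\lambda_{41}\neq0$. Write $\rho_j=(\rho_{j1},\rho_{j2})'$ and $e_2=(0,1)'$, and let $[x,y]$ be the matrix with columns $x$ and $y$.

\begin{reparameterization}[\citealp{Cox}]
Let $b=(\sigma_{12},\beta)'$ be the second column of $\Sigma$, and let $\chi=\lambda_3'\Sigma\lambda_4$. Collect $\rho_3,\dots,\rho_p$, $\omega_1,\dots,\omega_p$, $\chi$, and $\sigma_{12}$ in a vector $\pi$. The map from $(\Lambda,\Sigma,\Phi)$ to $(\pi,\beta)$ is one-to-one.
\end{reparameterization}

To see this, note that $[\rho_j,b]=\Sigma[\lambda_j,e_2]$. Hence $M=\Sigma^{-1}$ satisfies
\begin{equation}\label{block}
[\rho_4,b]'\,M\,[\rho_3,b]=\begin{bmatrix}\chi&\rho_{42}\\ \rho_{32}&\beta\end{bmatrix}.
\end{equation}
The two outer matrices on the left are invertible, because $\det[\lambda_j,e_2]=\lambda_{j1}$. So $(\pi,\beta)$ determines $M$, and with it $\Sigma=M^{-1}$, $\lambda_j=M\rho_j$ for $j\ge3$, and $\phi_j=\omega_j-\lambda_j'\Sigma\lambda_j$ for all $j$.

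Call a real vector $(\pi,\beta)$ \emph{admissible} if $[\rho_3,b]$ and $[\rho_4,b]$ are invertible. Every parameter value of the model is admissible. At any admissible point, define $M$ by (\ref{block}) and set
\begin{equation}\label{tau}
\tau_{3k}(\pi,\beta)=\rho_k'M\rho_3,\qquad
\tau_{4k}(\pi,\beta)=\rho_4'M\rho_k,\qquad
\tau_{jk}(\pi,\beta)=\rho_j'M\rho_k,
\end{equation}
for $5\le k\le p$ and $5\le j<k$. By (\ref{form}), in the model these are precisely the entries of $\operatorname{Var}(W_i)$ that are not already listed in $\pi$.

The conditions for invertibility involve four determinants:
\begin{align*}
A_k&=\det[\rho_4,\rho_k]=\rho_{k2}\rho_{41}-\rho_{k1}\rho_{42},& u&=\rho_{32}\rho_{41}-\chi\sigma_{12},\\
B_k&=\det[\rho_3,\rho_k]=\rho_{k2}\rho_{31}-\rho_{k1}\rho_{32},& v&=\rho_{31}\rho_{42}-\chi\sigma_{12}.
\end{align*}

\begin{proposition}[\citealp{Cox}]\label{main}
Fix a value of $\pi$ that is admissible with some $\beta$, and regard the functions in (\ref{tau}) as functions of the admissible values of $\beta$.
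\begin{itemize}
\item[(a)] For $5\le k\le p$, $\tau_{3k}$ is one-to-one if $A_ku\neq0$, and constant otherwise.
\item[(b)] For $5\le k\le p$, $\tau_{4k}$ is one-to-one if $B_kv\neq0$, and constant otherwise.
\item[(c)] For $5\le j<k\le p$ with $A_ju=B_kv=0$, $\tau_{jk}$ is one-to-one if $A_jB_k\neq0$, and constant otherwise.
\end{itemize}
\end{proposition}

\textbf{Remarks.} \textbf{4.1.} Admissibility says only that the denominators in the formulas of \cite{Cox} are nonzero. For the fixed $\pi$, it excludes at most two real values of $\beta$. Since each function is either one-to-one or constant, the conditions are necessary and sufficient for invertibility on every set of two or more admissible values. In particular, the result does not depend on whether the implied variances are required to be positive, provided that two values of $\beta$ remain.

\textbf{4.2.} Let $s(\pi)$ list all the products $A_ku$, $B_kv$, and $A_jB_k$, for $5\le k\le p$ and $5\le j<k$. If a product of one of the first two kinds is nonzero, then (a) or (b) recovers $\beta$. If all of those vanish, then (c) applies to every pair. Thus the covariances determine $\beta$ when $s(\pi)\neq0$, and they do not depend on $\beta$ when $s(\pi)=0$. This is the vector that \cite{Cox} uses to define weak identification.

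\textbf{4.3.} The proof explains why the condition in (a) is a product. With $\pi$ fixed, a change in $\beta$ moves the loading vector $\lambda_3=M\rho_3$ exactly when $u\neq0$. The movement is orthogonal to $\rho_4$, because $\chi=\rho_4'\lambda_3$ is fixed. Variable $k$ detects it exactly when $\rho_k$ is not a multiple of $\rho_4$, that is, when $A_k\neq0$. \qed

\section{Conclusion}

When the third and fourth variables load on the first factor, the single matrix equation (\ref{block}) inverts the two-factor reparameterization and defines all the remaining covariances. The three invertibility conditions of \cite{Cox} follow by comparing its solutions at two values of $\beta$.

\appendix
\section{Supplemental Materials}

\subsection{Proof of Proposition \ref{main}}

Take any two admissible values $\beta\neq\tilde\beta$, mark quantities evaluated at $\tilde\beta$ with a tilde, and put $D=\tilde M-M$. The three functions in (\ref{tau}) change by $\rho_k'D\rho_3$, $\rho_4'D\rho_k$, and $\rho_j'D\rho_k$. It suffices to show that each change is nonzero exactly when the stated product is nonzero. Admissibility gives $\rho_3\neq0$ and $\rho_4\neq0$, and the upper left entry of (\ref{block}) gives
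\begin{equation}\label{zero}
\rho_4'D\rho_3=0.
\end{equation}

(a) By the first column of (\ref{block}), $x=M\rho_3$ is the unique solution of
\[
\rho_{41}x_1+\rho_{42}x_2=\chi,\qquad \sigma_{12}x_1+\beta x_2=\rho_{32}.
\]
The same $x$ solves the system with $\tilde\beta$ in place of $\beta$ exactly when $x_2=0$, which by Cramer's rule means $u=0$. So $D\rho_3=0$ if and only if $u=0$. If $A_k=0$, then $\rho_k$ is a multiple of $\rho_4$, and (\ref{zero}) gives $\rho_k'D\rho_3=0$. If $A_k\neq0$, then $(\rho_4,\rho_k)$ is a basis of $\R^2$, and (\ref{zero}) shows that $\rho_k'D\rho_3=0$ if and only if $D\rho_3=0$.

(b) Transposing (\ref{block}) exchanges the indices 3 and 4 and replaces $M$ by $M'$. This turns (a) into (b).

(c) The second column and second row of (\ref{block}) give $Mb=e_2$ and $b'M=e_2'$, and likewise at $\tilde\beta$. Hence $\tilde b'Db=e_2'b-\tilde b'e_2=\beta-\tilde\beta$, so $D\neq0$. By (\ref{zero}), parts (a) and (b), and the hypothesis $A_ju=B_kv=0$,
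\[
\rho_4'D\rho_3=\rho_j'D\rho_3=\rho_4'D\rho_k=0.
\]
If $A_jB_k=0$, then $\rho_j$ is a multiple of $\rho_4$ or $\rho_k$ is a multiple of $\rho_3$, so $\rho_j'D\rho_k=0$ as well. If $A_jB_k\neq0$, then $[\rho_4,\rho_j]'D[\rho_3,\rho_k]$ is a nonzero matrix. Three of its entries are zero, so the fourth, $\rho_j'D\rho_k$, is not. \qed

\subsection{Agreement with the Original Formulas}

This section only translates notation, and the proof above does not depend on it. Let $d_j=\det[\rho_j,b]=\beta\rho_{j1}-\sigma_{12}\rho_{j2}$, so that admissibility means $d_3d_4\neq0$. For any $j,k\ge3$, Cramer's rule gives $d_4\rho_j=d_j\rho_4+A_jb$ and $d_3\rho_k=d_k\rho_3+B_kb$. Then (\ref{block}) yields
\begin{equation}\label{closed}
d_3d_4\,\rho_j'M\rho_k=\chi d_jd_k+\rho_{42}d_jB_k+\rho_{32}A_jd_k+\beta A_jB_k.
\end{equation}
Since $B_3=A_4=0$, it follows that
\[
\tau_{3k}=\frac{\rho_{32}A_k+\chi d_k}{d_4},\qquad
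\tau_{4k}=\frac{\rho_{42}B_k+\chi d_k}{d_3},\qquad
\tau_{jk}=\frac{\beta q+\sigma_{12}r+\chi d_jd_k}{d_3d_4},
\]
where $q$ and $r$ are the coefficients of $\beta$ and $\sigma_{12}$ in the last three terms of (\ref{closed}):
\begin{align*}
q&=(A_j+\rho_{j1}\rho_{42})(B_k+\rho_{k1}\rho_{32})-\rho_{32}\rho_{42}\rho_{j1}\rho_{k1}\\
&=\rho_{31}\rho_{41}\rho_{j2}\rho_{k2}-\rho_{32}\rho_{42}\rho_{j1}\rho_{k1},\\
r&=-\rho_{42}\rho_{j2}B_k-\rho_{32}\rho_{k2}A_j\\
&=\rho_{32}\rho_{42}(\rho_{j1}\rho_{k2}+\rho_{j2}\rho_{k1})-(\rho_{31}\rho_{42}+\rho_{32}\rho_{41})\rho_{j2}\rho_{k2}.
\end{align*}
These are the three functions displayed in Section 4 of \cite{Cox}.

\end{document}
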